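# An Almost Metric Bregman Distance on a UMD Banach Space That Contains Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $\varepsilon>0$ and every integer $m\ge2$, a separable, uniformly convex and uniformly smooth Banach space is constructed in which the Bregman distance of the squared norm is within a factor $1+\varepsilon$ of a squared metric and, on any $m$ points, of a squared Hilbert distance. Its $L_2$ UMD constant is at most $1+\varepsilon$. Nevertheless, every sequence of finite connected graphs with bounded degrees and girth tending to infinity embeds coarsely into it. The space therefore contains expanders, and it is not isomorphic to a quotient of a subspace of a complex interpolation space with a Hilbert endpoint. This answers a question of Rubio de Francia in the negative. In this space, Mann relaxation of quasi-$\phi$-strict pseudocontractions obeys the Hilbert space estimate up to $1+\varepsilon$, while Bregman averaging on a sequence of expanders has no uniform rate of convergence.

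*2020 Mathematics Subject Classification.* Primary 46B85; Secondary 46B09, 46B70, 47H09.

*Keywords.* Bregman distance, quasi-strict pseudocontraction, UMD space, expander, complex interpolation.

## 1. Introduction-Preliminaries

Bregman distances are used to carry Hilbert space arguments over to Banach spaces. In this way Cho [4] obtained a strongly convergent projection method for equilibrium problems and Bregman quasi-strict pseudocontractions. A Bregman distance is in general not symmetric and satisfies no triangle inequality, but in the basic examples these defects are mild. For instance, the Bregman distance of $\|\cdot\|_p^p$ on $L_p$, $1<p<\infty$, becomes comparable to a squared Hilbert distance after the change of variables $x\mapsto |x|^{p/2}\operatorname{sign}x$; see also [10] on approximate symmetry. In this paper, we ask whether a Bregman distance that behaves like a squared Hilbert distance must come from an underlying Hilbert space.

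Let $E$ be a real reflexive Banach space. For a Gâteaux differentiable function $f$, convex or not, put
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
We call $f:E\to\mathbb R$ *admissible* if it satisfies the hypotheses of [4]: it is a strongly coercive Legendre function (see [1]), and on bounded sets it is bounded, uniformly Fréchet differentiable and totally convex. The last condition means that $\inf\{D_f(y,x):\|x\|\le a,\ \|y-x\|=t\}>0$ for all $a,t>0$. If $E$ is smooth with duality mapping $J$, the Bregman distance of $\|\cdot\|^2$ is
$$\phi(y,x)=\|y\|^2-2\langle Jx,y\rangle+\|x\|^2 .$$
A multi-valued mapping $T$ with nonempty fixed point set $F(T)$ is a *quasi-$\phi$-strict pseudocontraction* with constant $k\in[0,1)$ if
$$\phi(p,u)\le\phi(p,x)+k\phi(x,u)\qquad(u\in Tx,\ p\in F(T)).$$

The *UMD constant* $\beta(E)$ is the least $\beta$ such that
$$\mathbb E\Big\|\sum_j\epsilon_jd_j\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_jd_j\Big\|^2$$
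for all finite, square integrable, $E$-valued martingale difference sequences $(d_j)$ and all signs $\epsilon_j$. The space is UMD if $\beta(E)<\infty$; see [7].

Graphs are finite and connected, with path distance $d$ and closed balls $B(v,t)$. The *girth* is the length of a shortest cycle. A sequence of graphs with vertex sets $V_n$ *embeds coarsely* into $E$ if there are maps $\iota_n:V_n\to E$ with a common Lipschitz constant such that
$$\inf\{\|\iota_nu-\iota_nw\|:\ n\ge1,\ u,w\in V_n,\ d(u,w)\ge t\}\to\infty\qquad(t\to\infty).$$
A *uniform embedding* is an injective map which is uniformly continuous together with its inverse. Following Pisier [15], $E$ is *uniformly curved* if matrices that are contractive on $\ell_1^n$ and $\ell_\infty^n$, and have norm at most $t$ on $\ell_2^n$, have norm $o(1)$ on $\ell_2^n(E)$ as $t\to0$, uniformly in $n$ and in the matrix.

The usual source of an underlying Hilbert space is complex interpolation, which also yields uniform homeomorphisms between unit spheres [5]. Rubio de Francia [17] proved that every UMD Banach function lattice has the form $[H,Y]_\theta$, with $H$ a Hilbert space, $Y$ a UMD space and $0<\theta<1$. He asked whether this holds for every UMD space. To our knowledge this question has remained open. Such interpolation spaces are uniformly curved, and expanders embed neither into uniformly curved spaces [15] nor into spaces whose balls embed uniformly into a Hilbert space [14]. Certain special expanders embed into no uniformly convex space [11, 13].

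The closest earlier result is the recent construction [18] of a superreflexive space whose unit sphere does not embed uniformly into a Hilbert space. That construction uses graphs that are locally trees, rooted Hilbert norms defined by a nilpotent operator, and a bounded change of root. We use these ideas as well. They go back to Haagerup's positive definite kernel on a tree [6] and to the uniformly bounded representations of Pytlik and Szwarc [16].

In this article, we show that expanders embed into spaces whose UMD constant is arbitrarily close to $1$ and whose Bregman distance is arbitrarily close to a squared metric. There are two new ingredients. The first is a quartic polynomial on a tree which does not depend on a root, yet is close to the square of every rooted quadratic form. The second is a gluing procedure that preserves second derivatives up to a factor close to $1$. It uses slowly varying logarithmic weights, in the spirit of Kalton and Peck [9].

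We write $|\cdot|$ for Euclidean norms, and $a=(1\pm\eta)b$ means $|a-b|\le\eta b$. The unit vectors of $\mathbb R^V$ are $e_u$. For $S\subset V$, we put $x_S=x1_S$ and regard $\mathbb R^S$ as a subspace of $\mathbb R^V$. A function $f$ is *2-homogeneous* if $f(tx)=t^2f(x)$ for all real $t$. At points where $x+th\ne0$,
$$\Big|\frac{d^i}{dt^i}\log|x+th|\Big|\le\Big(\frac{|h|}{|x+th|}\Big)^i\qquad(i=1,2).\tag{1}$$

**Lemma 1.1.** [12] *There are connected $6$-regular graphs $G_n$, with girth tending to infinity, whose second largest adjacency eigenvalues are at most $2\sqrt5$.*

For these graphs, let $A_n=\frac12I+\frac1{12}\mathrm{Adj}(G_n)$, and let $\Pi_n$ be the orthogonal projection onto the constants. Then $\|A_n-\Pi_n\|\le\lambda:=\frac12+\frac{\sqrt5}6<1$.

The next example is essentially due to Kahan [8].

**Lemma 1.2.** *Let $0<\rho<1$ and $\kappa>0$. There are an integer $r$, a real $r\times r$ matrix $Z$ and a unit vector $\xi$ such that*
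$$Z^r=0,\qquad\|Z\|\le\rho,\qquad\|Z-Z^*\|\le\kappa,\qquad\langle Z\xi,\xi\rangle\ge\rho^2 .$$

*Proof.* Let $W_{ij}=1/(i-j)$ for $i>j$ and $W_{ij}=0$ otherwise. Put $H_r=\sum_{i<r}1/i$ and $\xi=r^{-1/2}(1,\dots,1)$. Writing $W$ as a combination of powers of the shift gives $\|W\|\le H_r$ and $\langle W\xi,\xi\rangle\ge H_r-1$. Hilbert's inequality gives $\|W-W^*\|\le\pi$. Take $Z=\rho W/H_r$ with $r$ large. □

**Lemma 1.3.** *The following hold in a Euclidean space.*

*(a) If $h\ne0$, then $\int_0^1\int_0^1\big|\log|x+th|-\log|x+t'h|\big|\,dt\,dt'\le7$.*

*(b) Let $(d_j)$ be a finite, square integrable martingale difference sequence and let $\epsilon_j=\pm1$. Put*
$$x_j(t)=\sum_{i<j}d_i+td_j,\qquad y_j(t)=\sum_{i<j}\epsilon_id_i+t\epsilon_jd_j .$$
*Then, with the integrand read as zero when $d_j=0$,*
$$\sum_j\mathbb E\int_0^12(1-t)\Big|\log\frac{|x_j(t)|}{|y_j(t)|}\Big|\,|d_j|^2\,dt\le14\sum_j\mathbb E|d_j|^2 .$$

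*Proof.* (a) We have $|x+th|=|h||t-\zeta|$ for some $\zeta\in\mathbb C$. If $|\zeta|\ge2$, then $\log|t-\zeta|$ is $1$-Lipschitz on $[0,1]$. Otherwise $|t-\operatorname{Re}\zeta|\le|t-\zeta|\le3$, so $\int_0^1|\log|t-\zeta||\,dt\le2+\log3$.

(b) We use Burkholder's method of special functions [3]. Put
$$\Lambda=\log\frac{|x|^2+|y|^2}{|x|^2},\qquad U(x,y)=|x|^2\Lambda,\qquad U(0,y)=0 .$$
Then $U$ is $C^1$, its gradient has linear growth, and $0\le U\le|y|^2$. Along a line with direction $(h,\pm h)$, (1) gives $|\Lambda'|\le5|h|/|x|$ and $|\Lambda''|\le6|h|^2/|x|^2$. Hence
$$\big|U''-2|h|^2\Lambda\big|\le26|h|^2$$
except at one point at most, where the singularity is logarithmic. Apply Taylor's formula to each step, take expectations and sum. The first order terms vanish, so
$$\sum_j\mathbb E\int_0^12(1-t)\Lambda(x_j(t),y_j(t))|d_j|^2\,dt\le\mathbb E\Big|\sum_j\epsilon_jd_j\Big|^2+13\sum_j\mathbb E|d_j|^2=14\sum_j\mathbb E|d_j|^2 .$$
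Now use $\Lambda\ge2\log^+(|y|/|x|)$, interchange the two martingales, and add. □

**Lemma 1.4.** *Let $0<\rho<1$ and $0<\eta\le1/20$. There is an integer $r$ with the following property. To every finite tree $\mathcal T$ one can assign quadratic forms $Q_o$, $o\in\mathcal T$, and a 2-homogeneous function $p=p_{\mathcal T}$ on $\mathbb R^{\mathcal T}$, smooth off the origin, such that:*

*(a) $D_p(y,x)=(1\pm\eta)Q_o(y-x)$ for all $x,y$ and all $o$.*

*(b) If $\mathcal T'$ is a subtree, then $p_{\mathcal T}=p_{\mathcal T'}$ on $\mathbb R^{\mathcal T'}$.*

*(c) $Q_o(x+y)=Q_o(x)+Q_o(y)$ if the supports of $x$ and $y$ are at distance at least $2r$. Also $\partial_wp(x)=0$ if $x$ vanishes on $B(w,2r)$.*

*(d) If the degrees are at most $\Delta$, then $K^{-1}|x|^2\le Q_o(x)\le K|x|^2$, where $K\ge1$ depends only on $\rho,\eta,\Delta$.*

*(e) $p(e_u)=Q_u(e_u)=1$ and $Q_u(e_u-e_w)\ge2(1-\rho^{d(u,w)})$. If $u,w$ are adjacent, then $Q_u(e_u-e_w)\le4(1-\rho)$.*

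*Proof.* Take $r,Z,\xi$ from Lemma 1.2. The number $\kappa$ will be chosen in terms of $\rho$ and $\eta$, and we assume that $\gamma:=\kappa/(1-\rho^2)\le1/3$.

For an oriented edge $(u,v)$, let $\mathcal T_{uv}$ be the component of $u$ after this edge is deleted. Write $(u,v)\to o$ if $o\notin\mathcal T_{uv}$, that is, if the edge points towards $o$. Define
$$a_{uv}(x)=\sum_{w\in\mathcal T_{uv}}x_wZ^{d(w,u)}\xi,\qquad a_u(x)=\sum_{w\in\mathcal T}x_wZ^{d(w,u)}\xi .$$
Thus $a_u=a_{uv}+Za_{vu}$ for each neighbour $v$ of $u$. Put $\theta(a)=|a|^2-|Za|^2$, so that $(1-\rho^2)|a|^2\le\theta(a)\le|a|^2$, and let
$$Q_o=|a_o|^2+\sum_{(u,v)\to o}\theta(a_{uv}).$$

Root the tree at $o$. Write $b_o=a_o$, and $b_u=a_{uv}$ when $(u,v)\to o$. Then $Q_o$ lies between $(1-\rho^2)\sum|b_u|^2$ and $\sum|b_u|^2$. The vector $b_u$ involves only the coordinates in $B(u,r-1)$, and
$$x_u\xi=b_u-\sum_{w\text{ child of }u}Zb_w .$$
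These facts give (d) and the first assertion of (c). We have $Q_u(e_u)=1$, and telescoping along the path from $w$ to $u$ gives
$$Q_u(e_u-e_w)=2-2\langle Z^{d(u,w)}\xi,\xi\rangle .$$
This proves the assertions about $Q_u$ in (e).

Next, we compare different roots. Let $\nu_{uv}$ be the sum of $\theta(a_{u'v'})$ over the edges of $\mathcal T_{uv}$, oriented towards $u$. For adjacent $u,v$,
$$Q_u=\nu_{uv}+\nu_{vu}+|a_{uv}|^2+|a_{vu}|^2+2\langle a_{uv},Za_{vu}\rangle .\tag{2}$$
Therefore
$$Q_u-Q_v=2\langle a_{uv},(Z-Z^*)a_{vu}\rangle,\qquad|Q_u-Q_v|\le2\kappa|a_{uv}||a_{vu}| .\tag{3}$$
On the path $[o,o']$, one orientation of each edge points towards $o$ and the other towards $o'$. Thus the sum of $|Q_u-Q_v|$ over this path is at most $\gamma(Q_o+Q_{o'})$. It follows that
$$Q_{o'}\le2Q_o,\qquad\sum_{\{u,v\}\text{ an edge of }[o,o']}|Q_u-Q_v|\le3\gamma Q_o .\tag{4}$$

We now remove the root. Define
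$$\mu_{uv}=\nu_{uv}+|a_{uv}|^2+\tfrac12\langle a_{uv},(Z+Z^*)a_{vu}\rangle,$$
$$P_o=Q_o^2+2\sum_{(u,v)\to o}\mu_{uv}\,(Q_u-Q_v).$$
By (2), $\mu_{uv}+\mu_{vu}=\frac12(Q_u+Q_v)$. Hence, for adjacent $u,v$,
$$P_u-P_v=Q_u^2-Q_v^2-2(\mu_{uv}+\mu_{vu})(Q_u-Q_v)=0 .$$
So $P=P_o$ is a homogeneous quartic polynomial that does not depend on $o$.

Let $(u,v)\to o$. Then $\nu_{uv}+|a_{uv}|^2$ is at most the sum of $|a_{u'v'}|^2$ over those $(u',v')\to o$ for which $[u',o]$ contains the edge $\{u,v\}$. Changing the order of summation and using (4), we get
$$\sum_{(u,v)\to o}(\nu_{uv}+|a_{uv}|^2)|Q_u-Q_v|\le3\gamma Q_o\sum_{(u',v')\to o}|a_{u'v'}|^2\le\frac{3\gamma}{1-\rho^2}Q_o^2 .$$
Since $|a_{vu}|^2\le Q_u/(1-\rho^2)\le2Q_o/(1-\rho^2)$, (3) also gives
$$\sum_{(u,v)\to o}|a_{uv}||a_{vu}||Q_u-Q_v|\le2\kappa\sum_{(u,v)\to o}|a_{uv}|^2|a_{vu}|^2\le\frac{4\gamma}{1-\rho^2}Q_o^2 .$$
Consequently,
$$|P-Q_o^2|\le\tau Q_o^2,\qquad\tau=14\kappa(1-\rho^2)^{-2}.$$

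Take $\kappa$ so small that $\tau<1/2$, and put $p=\sqrt P$. Consider a subspace of dimension at most two, with $Q_o$-orthonormal coordinates. There the coefficients of the quartic form $P-Q_o^2$ are $O(\tau)$, with an absolute constant. Hence the Hessian of the restriction of $p$ is $2I+O(\tau)$ at unit vectors, and by homogeneity at all nonzero vectors. Taylor's formula gives (a) once $\kappa$ is small enough.

For (b), choose $o\in\mathcal T'$. On $\mathbb R^{\mathcal T'}$, an edge $(u,v)\to o$ outside $\mathcal T'$ has $a_{uv}=0$, and hence $Q_u=Q_v$. It contributes nothing to $Q_o$ or $P_o$, and the remaining terms are those of $\mathcal T'$. In particular, $p(e_u)=1$.

Finally, the forms $Q_u$ and $\mu_{uv}$ contain only monomials $x_wx_{w'}$ with $d(w,w')<2r$. Their derivatives with respect to $x_w$ vanish if $x=0$ on $B(w,2r)$. This gives the second assertion of (c). □

The next lemma transfers $p$ to vectors of small support on a graph. It is essential that $r$ and $K$ do not depend on $s$.

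**Lemma 1.5.** *Let $\rho,\eta,\Delta,r,K$ be as in Lemma 1.4, and let $s\ge2$. There is $g$ such that every graph with vertex set $V$, degrees at most $\Delta$ and girth at least $g$ carries a 2-homogeneous $C^1$ function $q:\mathbb R^V\to\mathbb R$ with the following properties.*

*(a) For each $S\subset V$ with $|S|\le s$ there is a quadratic form $Q_S$ on $\mathbb R^S$ such that*
$$K^{-1}|x|^2\le Q_S(x)\le K|x|^2,\qquad D_q(y,x)=(1\pm2\eta)Q_S(y-x)\qquad(x,y\in\mathbb R^S).$$
*In particular, $q$ is convex on $\mathbb R^S$ and $q=(1\pm2\eta)Q_S$ there.*

*(b) For such $S$, the gradient of $q|_{\mathbb R^S}$ is $4K$-Lipschitz, and $|\partial_wq(x)|\le4K|x_{B(w,2r)}|$ for $x\in\mathbb R^S$ and $w\in S$.*

*(c) $q(e_u)=1$ and $q(e_u-e_w)\ge1-\rho^{d(u,w)}$. If $u,w$ are adjacent, then $q(e_u-e_w)\le5(1-\rho)$.*

*Proof.* Let $M>s^2$ be a large integer. Put $r_i=2^ir$ for $1\le i\le M$, and $g=4r_M+2$. Every ball of radius at most $2r_M$ induces a tree. Define
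$$q_i(x)=\sum_{v\in V}\frac{x_v^2}{|x_{B(v,r_i)}|^2}\;p_{B(v,r_i)}\big(x_{B(v,r_i)}\big),\qquad q=\frac1M\sum_{i=1}^Mq_i,$$
where a term with zero denominator is zero. Each term is $C^1$. By Lemma 1.4(a), (d) and the product rule, its Hessian has norm at most $C_0K$ wherever the denominator is nonzero, with $C_0$ absolute. At most $s$ terms of $q_i$ are not identically zero on $\mathbb R^S$. Hence
$$|D_{q_i}(y,x)|\le sC_0K|y-x|^2\qquad(x,y\in\mathbb R^S).\tag{5}$$

Call $i$ *good* if no distance between two points of $S$ lies in $(r_i,2r_i]$. These intervals are disjoint, so at most $s^2$ indices are not good. For good $i$, the relation $d(u,w)\le r_i$ is an equivalence relation on $S$, and distinct classes are more than $2r$ apart.

Let $i^*$ be the largest good index. In each of its classes $\Gamma$ choose a vertex $o$, and let $\mathcal T_\Gamma=B(o,2r_{i^*})$. Let $Q^\Gamma$ be the form $Q_o$ of this tree, and put
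$$Q_S(x)=\sum_\Gamma Q^\Gamma(x_\Gamma).$$
The bounds on $Q_S$ follow from Lemma 1.4(d).

Let $i$ be good. Each of its classes $\Gamma'$ lies in some $\Gamma$. For $v\in\Gamma'$, the ball $B(v,r_i)$ is a subtree of $\mathcal T_\Gamma$ and meets $S$ exactly in $\Gamma'$. By Lemma 1.4(b),
$$q_i(x)=\sum_\Gamma\sum_{\Gamma'\subset\Gamma}p_{\mathcal T_\Gamma}(x_{\Gamma'})\qquad(x\in\mathbb R^S).$$
Lemma 1.4(a), (c) now give $D_{q_i}(y,x)=(1\pm\eta)Q_S(y-x)$. Using (5) for the other indices, we obtain
$$|D_q(y,x)-Q_S(y-x)|\le\Big(\eta+\frac{s^2(1+sC_0K^2)}M\Big)Q_S(y-x).$$
A choice of $M$ depending only on $s,K,\eta$ proves (a).

On $\mathbb R^S$ we have $0\le D_q(y,x)\le2K|y-x|^2$, so the gradient of the restriction is $4K$-Lipschitz. If $x$ vanishes on $B(w,2r)$, then $\partial_wq(x)=0$, by Lemma 1.4(c) and because $x_w=0$. Comparing a general $x\in\mathbb R^S$ with $x-x_{B(w,2r)}$ proves (b).

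The definition gives $q(e_u)=1$. For $S=\{u,w\}$, the number $Q_S(e_u-e_w)$ is estimated by Lemma 1.4(e) if $u,w$ lie in one class, and equals $2$ otherwise. Adjacent vertices lie in one class. Thus (c) follows from (a). □

## 2. Main results

We first construct the space, and then draw consequences for interpolation and for fixed point iterations.

**Theorem 2.1.** *Let $\varepsilon>0$ and let $m\ge2$ be an integer. There is a separable, uniformly convex and uniformly smooth real Banach space $E$, on which $\|\cdot\|^2$ is admissible, with the following properties.*

*(i) There is a metric $\delta$ on $E$ such that*
$$\delta(x,y)^2\le\phi(x,y)\le(1+\varepsilon)\delta(x,y)^2\qquad(x,y\in E).$$

*(ii) For all $x_1,\dots,x_m\in E$ there are $z_1,\dots,z_m$ in a Hilbert space such that*
$$|z_i-z_j|^2\le\phi(x_i,x_j)\le(1+\varepsilon)|z_i-z_j|^2\qquad(1\le i,j\le m).$$

*(iii) $\beta(E)\le1+\varepsilon$.*

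*(iv) Every sequence of finite connected graphs with uniformly bounded degrees and girth tending to infinity embeds coarsely into $E$.*

*Proof.* Choose $0<\eta\le1/20$ with $\big(\frac{1+6\eta}{1-6\eta}\big)^2\le1+\varepsilon$. Fix $0<\rho<1$ and $\Delta\ge2$. We first find a number $g(\rho,\Delta)$ with the following property. If a graph has degrees at most $\Delta$ and girth at least $g(\rho,\Delta)$, then $\mathbb R^V$ has a smooth norm satisfying (i)–(iii) and
$$\|e_u\|=1,\qquad\|e_u-e_w\|^2\ge1-\rho^{d(u,w)},\qquad\|e_u-e_w\|^2\le5(1-\rho)\ \text{ if }d(u,w)=1 .\tag{6}$$

Take $r,K$ from Lemma 1.4. The number $b=\Delta^{2r+1}$ bounds the size of a ball of radius $2r$. Let $L$ be a large integer, put $s=2m\lceil be^{2L+4}\rceil$, and take $g=g(\rho,\Delta)$ and $q$ from Lemma 1.5. Below, $C$ denotes constants that depend only on $\rho,\eta,\Delta$. They do not depend on $L$, $s$ or the graph, so $L$ can be chosen after them.

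**Step 1. Definition of the norm.** For $x\ne0$ put
$$\sigma_v(x)=|x_{B(v,2r)}|,\qquad\ell_v(x)=\log\frac{|x|}{\sigma_v(x)}\in[0,\infty],\qquad S(x)=\{v:\ell_v(x)<L+2\},$$
and let $S(0)=\emptyset$. Since $\sum_v\sigma_v(x)^2\le b|x|^2$, we have $|S(x)|\le s/(2m)$.

Fix once and for all a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and set $\chi(\infty)=0$. For $1\le k\le L$ define
$$\Phi_k(x)_v=\chi(\ell_v(x)-k)\,x_v,\qquad\Phi_k(0)=0 .$$
The map $\Phi_k$ is smooth off the origin and commutes with real scalars, so it is Lipschitz. It maps a neighbourhood of each $x\ne0$ into $\mathbb R^{S(x)}$. Put
$$f(x)=\frac1L\sum_{k=1}^L\Big(q(\Phi_k(x))+|x-\Phi_k(x)|^2\Big).$$
This function is $C^1$ and 2-homogeneous. We shall show that $\sqrt f$ is the required norm. Every $\Phi_k$ fixes the vectors $e_u$ and $e_u-e_w$. Thus $f=q$ at these vectors, and (6) follows from Lemma 1.5(c).

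We need an auxiliary seminorm on $\mathbb R^V$:
$$N(a)=\sup\Big\{\frac{\langle\nabla q(z),a\rangle}{2\sqrt{q(z)}}:\ z\ne0,\ |\operatorname{supp}z|\le s/2\Big\}.$$
By Lemma 1.5(a), $\sqrt q$ is a norm on each $\mathbb R^S$ with $|S|\le s$. Hence $N(a)^2=q(a)$ whenever $|\operatorname{supp}a|\le s/2$. Define
$$\Psi(x)=\big(\Phi_k(x),\,x-\Phi_k(x)\big)_{k\le L},\qquad\big\|(a_k,c_k)_{k\le L}\big\|_*^2=\frac1L\sum_{k=1}^L\big(N(a_k)^2+|c_k|^2\big).$$

**Step 2. The derivative of $\Psi$ varies slowly.** Let $x\ne0$ and $h\in\mathbb R^V$. If $\sigma_v(x)=0$, the $v$-th coordinate of each $\Phi_k$ vanishes near $x$. For the other $v$ put
$$\omega_v=\frac{\sigma_v(h)}{\sigma_v(x)}+\frac{|h|}{|x|}.$$
Then $|x_v|\le\sigma_v(x)$, $|h_v|\le\sigma_v(x)\omega_v$ and $\sum_v\sigma_v(x)^2\omega_v^2\le4b|h|^2$. By (1), the derivatives in the direction $h$ satisfy $|\ell_v'|\le\omega_v$ and $|\ell_v''|\le\omega_v^2$. With $\chi$ and its derivatives evaluated at $\ell_v(x)-k$,
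$$(\Phi_k'(x)h)_v=\chi h_v+\chi'\ell_v'x_v,\qquad\Phi_k''(x)[h,h]_v=2\chi'\ell_v'h_v+\big(\chi''(\ell_v')^2+\chi'\ell_v''\big)x_v .$$
For each $v$, at most one $k$ satisfies $0<\ell_v(x)-k<1$. For all other $k$ we have $\chi'=\chi''=0$, and $\chi$ is the indicator of the condition $\ell_v(x)\le k$. Therefore
$$\sum_k\big|\Phi_k'(x)h-h_{\{v:\,\ell_v(x)\le k\}}\big|^2\le C|h|^2,\qquad\sum_{k,v}\sigma_v(x)\big|\Phi_k''(x)[h,h]_v\big|\le C|h|^2 .\tag{7}$$

On vectors supported by at most $s/2$ points we have $|a|^2/(2K)\le N(a)^2\le2K|a|^2$. Hence
$$\frac{|h|^2}{4K}\le\|\Psi'(x)h\|_*^2\le C|h|^2 .\tag{8}$$
The conditions $\ell_v(x)\le k$ and $\ell_v(y)\le k$ differ for at most $1+|\ell_v(x)-\ell_v(y)|$ values of $k$. Also, $\Phi_k'(x)h-\Phi_k'(y)h$ is supported in $S(x)\cup S(y)$. So (7) gives
$$\|\Psi'(x)h-\Psi'(y)h\|_*^2\le\frac CL\Big(|h|^2+\sum_{v:\,h_v\ne0}|\ell_v(x)-\ell_v(y)|\,h_v^2\Big),\tag{9}$$
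provided that the numbers $\ell_v$ on the right are finite. On a line with direction $h\neq 0$, this excludes only finitely many points.

**Step 3. The second derivative of $f$.** Let $h\ne0$, $x_t=x+th$ and $z(t)=\Phi_k(x_t)$. Near a parameter with $x_t\ne0$, the curve $z$ is smooth and stays in one space $\mathbb R^S$ with $|S|\le s/2$. By Lemma 1.5(b), $u(t)=q(z(t))$ has a Lipschitz derivative there. Moreover,
$$u(t+\tau)-u(t)-\tau u'(t)=D_q(z(t+\tau),z(t))+\tfrac12\tau^2\langle\nabla q(z(t)),z''(t)\rangle+o(\tau^2).$$
By Lemma 1.5(a), for almost every $t$,
$$\tfrac12u''-\tfrac12\langle\nabla q(z),z''\rangle=(1\pm5\eta)N(z')^2 .$$
We also have
$$\tfrac12\big(|x_t-z|^2\big)''=|h-z'|^2-\langle x_t-z,z''\rangle .$$
The coordinates of $z$ and of $x_t-z$ are dominated in absolute value by those of $x_t$. By Lemma 1.5(b), for $v\in S$ the $v$-th coordinate of $\frac12\nabla q(z)-(x_t-z)$ is therefore at most $(2K+1)\sigma_v(x_t)$ in absolute value. Averaging over $k$ and using the second estimate in (7), we find
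$$\Big|\frac12\frac{d^2}{dt^2}f(x_t)-\|\Psi'(x_t)h\|_*^2\Big|\le5\eta\|\Psi'(x_t)h\|_*^2+\frac CL|h|^2 .$$

By (8), the right side is at most $6\eta\|\Psi'(x_t)h\|_*^2$ when $L$ is large. The second derivative is bounded and the first is continuous, so Taylor's formula applies even if the segment passes through the origin. It gives
$$D_f(x+h,x)=(1\pm6\eta)\,I(x,h)^2,\qquad I(x,h)^2:=\int_0^12(1-t)\|\Psi'(x+th)h\|_*^2\,dt,\tag{10}$$
with $I(x,0)=0$. By (8), $|h|\le2\sqrt K\,I(x,h)$. In particular, $f$ is convex and positive off the origin. Thus $\|x\|=\sqrt{f(x)}$ is a smooth norm, and $\phi=D_f$.

**Step 4. Properties (i) and (ii).** Put $\delta_0(x,y)=\|\Psi(x)-\Psi(y)\|_*$. We have $\Psi(x+h)-\Psi(x)=\int_0^1\Psi'(x_{t'})h\,dt'$. The triangle inequality in $L_2(2(1-t)dt)$ and Jensen's inequality give
$$|I(x,h)-\delta_0(x+h,x)|^2\le2\int_0^1\!\!\int_0^1\|\Psi'(x_t)h-\Psi'(x_{t'})h\|_*^2\,dt\,dt'\le\frac CL|h|^2 .$$
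The last inequality follows from (9) and Lemma 1.3(a), applied to $x_t$ and to its restrictions to the balls $B(v,2r)$. So, for large $L$,
$$\delta_0(x+h,x)=(1\pm\eta)I(x,h).$$
Hence $\delta_0$ is a metric, and by (10) a multiple of it satisfies (i).

Given $x_1,\dots,x_m$, let $S=\bigcup_iS(x_i)$. Then $|S|\le s/2$, so $N^2=(1\pm2\eta)Q_S$ on $\mathbb R^S$. Replacing $N^2$ by $Q_S$ in the definition of $\|\cdot\|_*$ turns the vectors $\Psi(x_i)$ into points of a Hilbert space. After rescaling they satisfy (ii), because
$$\frac{1+6\eta}{1-6\eta}\Big(\frac{1+\eta}{1-\eta}\Big)^2\frac{1+2\eta}{1-2\eta}\le\Big(\frac{1+6\eta}{1-6\eta}\Big)^2\le1+\varepsilon .$$

**Step 5. Property (iii).** Use the notation of Lemma 1.3(b), with values in $\mathbb R^V$. Put
$$X^2=\sum_j\mathbb E\,I(x_j(0),d_j)^2,\qquad Y^2=\sum_j\mathbb E\,I(y_j(0),\epsilon_jd_j)^2 .$$
The gradient of $f$ has linear growth, so $\mathbb E\langle\nabla f(x_j(0)),d_j\rangle=0$, and likewise for $y_j(0)$. Telescoping and (10) give
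$$\mathbb E\Big\|\sum_jd_j\Big\|^2=(1\pm6\eta)X^2,\qquad\mathbb E\Big\|\sum_j\epsilon_jd_j\Big\|^2=(1\pm6\eta)Y^2 .$$
A sign does not affect a seminorm. So Minkowski's inequality and (9) yield
$$\begin{aligned}|X-Y|^2&\le\sum_j\mathbb E\int_0^12(1-t)\|\Psi'(x_j(t))d_j-\Psi'(y_j(t))d_j\|_*^2\,dt\\&\le\frac CL\sum_j\mathbb E\int_0^12(1-t)\Big(|d_j|^2+\Big|\log\frac{|x_j(t)|}{|y_j(t)|}\Big||d_j|^2+\sum_v\Big|\log\frac{\sigma_v(x_j(t))}{\sigma_v(y_j(t))}\Big|\sigma_v(d_j)^2\Big)dt .\end{aligned}$$
Apply Lemma 1.3(b) to $(d_j)$ and to its restriction to each ball $B(v,2r)$. We obtain
$$|X-Y|^2\le\frac CL(15+14b)\sum_j\mathbb E|d_j|^2\le\frac CL(15+14b)\,4KX^2 .$$
For large $L$, this gives $Y\le(1+\eta)X$, and (iii) follows from the choice of $\eta$. The finite-dimensional construction is complete.

**Step 6. The space $E$.** For a graph $G$, let $\Delta_G$ be the larger of $2$ and its maximal degree. Let $\mathcal I$ be the countable set of pairs $(G,j)$, with $G$ taken up to isomorphism and $j\ge1$, such that $G$ has girth at least $g(1-4^{-j},\Delta_G)$. Let $E_{G,j}$ be the corresponding normed space, and put
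$$E=\Big(\bigoplus_{(G,j)\in\mathcal I}E_{G,j}\Big)_{\ell_2}.$$
This space is separable, reflexive and smooth. Its duality mapping acts coordinatewise, so $\phi$ is the sum of the Bregman distances of the summands. Properties (i)–(iii) pass to $E$ by summation. For (ii), first translate each Hilbert configuration so that $z_1=0$.

Next, we check admissibility. Put $c=1+\varepsilon$ and $\psi(t)=\phi(x+th,x)$. Then $t\psi'(t)=\phi(x+th,x)+\phi(x,x+th)$, so (i) gives
$$(1+1/c)\psi(t)\le t\psi'(t)\le(1+c)\psi(t).$$
If $\|x\|\le a$ and $\|h\|=3a$, then $a^2\le\psi(1)\le25a^2$. Integration gives
$$a^2t^{1+c}\le\phi(x+th,x)\le25a^2t^{1+1/c}\qquad(0\le t\le1).$$
So $\|\cdot\|^2$ is totally convex and uniformly Fréchet differentiable on bounded sets, and $E$ is uniformly convex and uniformly smooth. In particular, $\|\cdot\|^2$ is Legendre [1], and hence admissible.

Finally, we prove (iv). For a graph $G$, choose a vertex $o$. Let $\iota_G(u)$ have coordinate $e_u-e_o$ in each summand $E_{G,j}$, and zero in the summands of other graphs. By (6), $\iota_G$ is well defined and $2$-Lipschitz, since $5\sum_j4^{-j}<4$.

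Consider a sequence as in (iv), and fix $l$. For all but finitely many of its graphs $G$, we have $(G,j)\in\mathcal I$ for every $j\le l$. If $d(u,w)$ exceeds both $4^l$ and the diameters of the exceptional graphs, then (6) gives
$$\|\iota_G(u)-\iota_G(w)\|^2\ge l(1-e^{-1}).$$
Since $l$ is arbitrary, the proof is complete. □

From now on, $E$ is the space just constructed, and $G_n,A_n,\Pi_n,\lambda$ are as in Lemma 1.1. The vertex set $V_n$ carries the uniform probability measure, and $\|\cdot\|_2$ is the norm of the corresponding vector-valued $L_2$ space.

Fix $j$ and let $n$ be large. Then $(G_n,j)\in\mathcal I$, and at least half of the pairs of vertices are at distance at least $4^j$. By (6), the map $x^{n,j}(u)=e_u\in E_{G_n,j}$ takes values in the unit sphere of $E$, and
$$\|x^{n,j}(u)-x^{n,j}(w)\|\le3\cdot2^{-j}d(u,w)\ \text{ for all pairs},\qquad\|x^{n,j}(u)-x^{n,j}(w)\|^2\ge\tfrac12\ \text{ for at least half of the pairs}.\tag{11}$$
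In particular, its $L_2$ distance from every constant function is at least $1/4$.

**Corollary 2.2.** *The UMD space $E$ is not uniformly curved. Neither $E$ nor its complexification is isomorphic, even as a real space, to a quotient of a subspace of $[H,Y]_\theta$, where $H$ is a Hilbert space, $Y$ is any compatible Banach space and $0<\theta<1$.*

*Proof.* Let $T_{n,k}=A_n^k-\Pi_n$. Its norm on Hilbert-valued $L_2$ is at most $\lambda^k$. Its norms on $\ell_1$, on $\ell_\infty$ and on every Banach-valued $L_2$ are at most $2$. For $x=x^{n,j}$, (11) gives
$$\|T_{n,k}x\|_2\ge\|x-\Pi_nx\|_2-\|x-A_n^kx\|_2\ge\tfrac14-3k2^{-j}.$$
Therefore
$$\sup_n\|T_{n,k}\|_{L_2(E)\to L_2(E)}\ge\tfrac14\qquad\text{for every }k.\tag{12}$$
The matrices $T_{n,k}/2$ show that $E$ is not uniformly curved.

By interpolation, $T_{n,k}$ has norm at most $2^\theta\lambda^{k(1-\theta)}$ on $L_2([H,Y]_\theta)$. Since the matrix is real, this bound passes to real subspaces and quotients. An isomorphism multiplies it by a fixed constant. The resulting bound tends to zero as $k\to\infty$, contrary to (12). The complexification contains $E$ as a real subspace, so the same conclusion holds for it. □

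The complexification is isomorphic to $E\oplus_2E$ as a real space, and so it is UMD. Thus Corollary 2.2 answers Rubio de Francia's question in the negative. Nonlinear changes of variables are excluded as well, by the standard expander argument (compare [14]).

**Corollary 2.3.** *The unit sphere of $E$ does not embed uniformly into a Hilbert space. In particular, if $f$ is any admissible function on $E$, there is no map $M$ from the sphere into a Hilbert space for which $D_f(x,y)$ lies between two positive constant multiples of $|Mx-My|^2$.*

*Proof.* Let $M$ be a uniform embedding, and put $z=M\circ x^{n,j}$. By the second part of (11), $\|z-\Pi_nz\|_2$ has a positive lower bound independent of $n$ and $j$. On the other hand,
$$(1-\lambda)\|z-\Pi_nz\|_2\le\|z-A_nz\|_2\le\max_{d(u,w)=1}|z(u)-z(w)| .$$
The right side tends to zero as $j\to\infty$, which is a contradiction. A map as in the second assertion would be a uniform embedding, by uniform Fréchet differentiability and total convexity on bounded sets. □

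We return to fixed point iterations. Part (a) below is, up to the factor $1+\varepsilon$, the Hilbert space estimate behind the relaxation method of Browder and Petryshyn [2]. Part (b) concerns an averaging iteration which, for Hilbert-valued data, converges at the rate $\lambda^k$ for every $n$.

**Corollary 2.4.** *(a) Let $T$ be a multi-valued quasi-$\phi$-strict pseudocontraction in $E$ with constant $k$. Let $u\in Tx$, $p\in F(T)$, $0\le\alpha\le1$ and $y=J^{-1}(\alpha Jx+(1-\alpha)Ju)$. Then*
$$\phi(p,y)\le\phi(p,x)-(1-\alpha)\Big(\frac\alpha{1+\varepsilon}-k\Big)\phi(x,u).$$

*(b) Let $R_n=J^{-1}A_nJ$ on $L_2(V_n;E)$, with $J$ applied pointwise. Then $R_n$ is a quasi-$\phi$-strict pseudocontraction with constant $0$, and its fixed points are the constant functions. For every integer $k\ge1$ there are $n$ and $x$ with $\|x\|_2=1$ and $\operatorname{dist}(R_n^kx,F(R_n))\ge1/5$.*

*Proof.* (a) Expanding the definition of $\phi$ gives
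$$\phi(p,y)=\alpha\phi(p,x)+(1-\alpha)\phi(p,u)-\big(\alpha\phi(y,x)+(1-\alpha)\phi(y,u)\big).$$
By Theorem 2.1(i), the last bracket is at least
$$\alpha(1-\alpha)\big(\delta(y,x)+\delta(y,u)\big)^2\ge\frac{\alpha(1-\alpha)}{1+\varepsilon}\phi(x,u).$$
Now insert the defining inequality of $T$.

(b) The equation $R_nx=x$ means $A_nJx=Jx$. Since the graph is connected, this holds exactly when $x$ is constant. For a constant $p$, convexity of the squared dual norm gives
$$\phi(p,R_nx(u))\le\sum_wA_n(u,w)\,\phi(p,x(w)).$$
Averaging over $u$ proves the defining inequality with constant $0$.

The maps $J$ and $J^{-1}$ are uniformly continuous on bounded sets, and $R_n^k=J^{-1}A_n^kJ$. For fixed $k$, the first part of (11) therefore gives $\|R_n^kx^{n,j}-x^{n,j}\|_2\le1/20$ when $j$ is large. Since $x^{n,j}$ is at distance at least $1/4$ from the constants, the claim follows. □

**Remark 2.5.** The space $E$ depends on $\varepsilon$ and $m$. Property (ii) cannot hold for all $m$ in one such space. Indeed, an ultraproduct of the finite Hilbert configurations would then give a map excluded by Corollary 2.3. Thus Hilbert space inequalities among any prescribed number of Bregman distances, even with constants arbitrarily close to the Hilbert ones, do not imply a Hilbert model or the Hilbert rate for averaging. The girth required by the construction is very large, and we make no claim about the best compression of the embeddings in (iv).
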